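# RELAXED FORWARD-BACKWARD CAN DIVERGE WHERE BACKWARD-FORWARD STAYS BOUNDED: CONVEX SUMS WITH A WEAKLY CONVEX TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the forward-backward and backward-forward algorithms, with constant relaxation parameter $\lambda$, for minimizing a convex sum $f+g$ on a Hilbert space. The function $g$ is convex and smooth, while $f$ is convex only up to a square. If the nonconvexity of $f$ is small enough, the backward-forward iterates are bounded and the values converge at the rate $o(1/n)$, for any parameters in the classical range. By contrast, for every $\lambda\in\,]0,2[$ other than $1$, every step size and an arbitrarily small nonconvexity, we construct an infinite-dimensional example in which the forward-backward iterates tend to infinity and the values decay like $n^{-b}$, with $b<1$. We also estimate the worst-case exponent over all convex sums. Let $s$ be the step size times the Lipschitz constant of $\nabla g$. As $s\to0$, the exponent is $1-\frac18\operatorname{dist}(1,\lambda\mathbf Z)^2s^2+O(s^3)$, and its distance to $1$ has exact order $s^4$ for $\lambda=1/2,1/3,\dots$ For $\lambda<1$, it has exact order $\sqrt{1-s}$ as $s\uparrow1$.

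**Keywords.** Forward-backward algorithm, backward-forward algorithm, relaxation, weak convexity, lower bounds

**MSC:** 47J25, 49M37, 65K05, 90C25

## 1. INTRODUCTION

Forward-backward splitting [12, 15] minimizes a sum $f+g$ by means of a gradient step on $g$, followed by a proximal step on $f$ and, optionally, a relaxation step. Attouch, Peypouquet and Redont [1] studied the algorithm obtained by exchanging the first two steps. For convex $f$ and $g$, they showed that both orders have the same convergence properties, and they expected them to perform equally well. They also asked whether $f$ could be allowed to be convex only up to a square, and observed that their operator framework does not reach this case [1, §4.5.5].

One way to admit such an $f$ is well understood. If $f+\frac\varepsilon2\|\cdot\|^2$ and $g-\frac\varepsilon2\|\cdot\|^2$ are both convex, the square can be moved from one term to the other, and the theory of averaged operators applies. See Bayram [6], Giselsson and Moursi [10], and Bartz, Dao and Phan [3]. Without relaxation, less is needed. For short steps, the iteration is a Bregman proximal point method for $f+g$ (compare [9]), so the convexity of the *sum* already gives the rate $O(1/n)$, by [7].

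We show that, for convex sums, relaxation separates the two algorithms. Let $\gamma$ be the step size, $\lambda$ the constant relaxation parameter, and $1/\beta$ a Lipschitz constant of $\nabla g$. Whenever $0<\gamma<2\beta$ and $0<\lambda<2-\gamma/(2\beta)$, the backward-forward algorithm has bounded iterates and the rate $o(1/n)$, provided that $\varepsilon$ is small. For every $\lambda\in\,]0,2[\,\setminus\{1\}$ and every $\varepsilon>0$, the forward-backward algorithm can lose both properties in infinite dimension. Thus the equivalence found in [1] does not survive an arbitrarily small lack of convexity of $f$, even if the objective function remains convex.

The size of the loss depends on the arithmetic of $\lambda$. For $s=\gamma/\beta<1$, let $\rho(\lambda,s)$ be the worst-case exponent of the forward-backward values over all convex sums. We prove that
$$1-\rho(\lambda,s)=\tfrac18\operatorname{dist}(1,\lambda\mathbf Z)^2\,s^2+O(s^3)\qquad\text{as }s\to0.$$
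The leading term vanishes when $\lambda=1/m$ for an integer $m$, because $m$ relaxed steps then end near the point that one unrelaxed step would have reached. For $m\ge2$, a loss of order $s^4$ remains, and it is produced by helical trajectories.

Section 2 fixes the setting. The backward-forward algorithm is analyzed in Section 3. The counterexamples are constructed in Section 4, and the matching estimates are proved in Section 5. Section 6 lists some open questions.

## 2. THE TWO ALGORITHMS FOR A CONVEX SUM

Let $\mathscr H$ be a real Hilbert space. We write $\Delta a_n=a_{n+1}-a_n$. The notation $a\asymp b$ means that $a/b$ stays between two positive constants.

For $\mu<L$, let $\mathscr F(\mu,L)$ be the class of differentiable functions $h$ such that $h-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-h$ are convex. Equivalently, $\nabla h-\frac{L+\mu}2I$ is $\frac{L-\mu}2$-Lipschitz continuous. Every $h\in\mathscr F(0,M)$ satisfies
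$$h(w)\ge h(w')+\langle\nabla h(w'),w-w'\rangle+\tfrac1{2M}\|\nabla h(w)-\nabla h(w')\|^2.\tag{1}$$
These facts follow from [5, Theorem 18.15].

**Assumption 1.**
The parameters satisfy $\beta,\gamma>0$, $0<\lambda<2$ and $0\le\gamma\varepsilon<1$.
The function $g$ belongs to $\mathscr F(0,1/\beta)$.
The function $f:\mathscr H\to\mathbf R\cup\{+\infty\}$ is proper and lower semicontinuous, and $f+\frac\varepsilon2\|\cdot\|^2$ is convex.
The sum $F=f+g$ is convex, and $\operatorname{Argmin}F\neq\emptyset$.

If $\gamma<\beta$, the weak convexity of $f=F-g$ is automatic, with $\varepsilon=1/\beta$.

### 2.1. The algorithms

Under Assumption 1, the operator $\operatorname{Prox}_{\gamma f}$ is single-valued on $\mathscr H$ and $(1-\gamma\varepsilon)^{-1}$-Lipschitz continuous. With the notation of [1], we consider
$$\text{(FB)}\qquad y_n=x_n-\gamma\nabla g(x_n),\qquad z_n=\operatorname{Prox}_{\gamma f}y_n,\qquad x_{n+1}=x_n+\lambda(z_n-x_n),$$
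$$\text{(BF)}\qquad v_n=\operatorname{Prox}_{\gamma f}u_n,\qquad w_n=v_n-\gamma\nabla g(v_n),\qquad u_{n+1}=u_n+\lambda(w_n-u_n).$$

Set $s=\gamma/\beta$. In the proofs we replace $(f,g,\varepsilon)$ with $(\gamma f,\gamma g,\gamma\varepsilon)$, so that $\gamma=1$. We then define
$$h=\tfrac12\|\cdot\|^2-g\in\mathscr F(1-s,1),\qquad k=\tfrac12\|\cdot\|^2+f=h+F.$$

**Lemma 2.1.** *Let Assumption 1 hold with $\gamma=1$. Then:*

(i) $v=\operatorname{Prox}_fu\iff u\in\partial k(v)\iff u-\nabla h(v)\in\partial F(v)$.

(ii) $z=\operatorname{Prox}_f(x-\nabla g(x))\iff\nabla h(x)-\nabla h(z)\in\partial F(z)$.

*Proof.* The point $\operatorname{Prox}_fu$ is the minimizer of the $(1-\varepsilon)$-strongly convex function $k-\langle u,\cdot\rangle$. The directional derivatives of the convex functions $k$ and $F$ differ by $\nabla h$, so $\partial k=\partial F+\nabla h$. This gives (i). For (ii), take $u=\nabla h(x)$. □

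### 2.2. Their relationship

Let $S=(I-\gamma\nabla g)\circ\operatorname{Prox}_{\gamma f}$. Along (FB), we have
$$y_{n+1}=y_n+\lambda(Sy_n-y_n)+\gamma\big[(1-\lambda)\nabla g(x_n)+\lambda\nabla g(z_n)-\nabla g(x_{n+1})\big].$$
Hence $(y_n)$ is a (BF) sequence when $\lambda=1$, and also when $g$ is quadratic, as in the experiment of [1, Section 5]. Any difference between the two algorithms comes from the term in brackets.

## 3. CONVERGENCE OF THE BACKWARD-FORWARD ALGORITHM

By Lemma 2.1 (i), (BF) is a mirror descent method for $F$ with kernel $k$. This suggests using the Bregman distance of $k$ as an energy.

**Theorem 3.1.** *Let Assumption 1 hold, together with one of the conditions*
$$\text{(a)}\quad\lambda\le1\ \text{ and }\ \frac\gamma\beta+\gamma\varepsilon<2,\qquad\qquad\text{(b)}\quad1<\lambda<2-\frac\gamma{2\beta}-\frac{\gamma\varepsilon\lambda^2}{2(1-\gamma\varepsilon)^2}.$$
*Let $(u_n,v_n,w_n)$ be generated by (BF). Then:*

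(i) *The three sequences are bounded.*

(ii) *$F(v_n)-\min F=o(1/n)$, and every weak cluster point of $(v_n)$ minimizes $F$.*

(iii) *If $\gamma\le\beta$, $\lambda\le1$ and $u_0=x_0-\gamma\nabla g(x_0)$, then, for every $x^*\in\operatorname{Argmin}F$,*
$$F(v_n)-\min F\le\frac{\|x_0-x^*\|^2}{2\gamma(1+\lambda n)}.$$

*Proof.* Assume $\min F=0$ and fix a minimizer $x^*$. Set $q_n=u_n-w_n\in\partial F(v_n)$, so that $\Delta u_n=-\lambda q_n$. Define
$$E_n=k(x^*)-k(v_n)-\langle u_n,x^*-v_n\rangle,\qquad D_n=k(v_n)-k(v_{n+1})+\langle u_{n+1},\Delta v_n\rangle.$$
Since $u_n\in\partial k(v_n)$, we have
$$E_n\ge\tfrac{1-\varepsilon}2\|v_n-x^*\|^2,\qquad\tfrac{1-\varepsilon}2\|\Delta v_n\|^2\le D_n\le\langle\Delta u_n,\Delta v_n\rangle.$$
The convexity of $F$ gives
$$\Delta E_n=D_n+\lambda\langle q_n,x^*-v_n\rangle\le D_n-\lambda F(v_n).\tag{2}$$

(i)–(ii): It suffices to find a nonincreasing sequence $V_n\ge F(v_n)$ and a constant $C$ such that
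$$\Delta E_n\le-\lambda V_n+C(V_n-V_{n+1}).\tag{3}$$
Indeed, summing (3) shows that $(E_n)$ is bounded and $\sum V_n<\infty$, whence $V_n=o(1/n)$. Then $(v_n)$ and $(w_n)$ are bounded, and so is $(u_n)$, because $|1-\lambda|<1$. The assertion on cluster points follows from the weak lower semicontinuity of $F$.

In case (a), we use $F=k-h$, $w_n=\nabla h(v_n)$ and $w_n-u_{n+1}=\frac{1-\lambda}\lambda\Delta u_n$ to obtain
$$F(v_n)-F(v_{n+1})\ge D_n+\tfrac{1-\lambda}\lambda\langle\Delta u_n,\Delta v_n\rangle+\tfrac{1-s}2\|\Delta v_n\|^2\ge\tfrac1\lambda D_n+\tfrac{1-s}2\|\Delta v_n\|^2.\tag{4}$$
The right-hand side is at least $\min\{1,\frac{2-s-\varepsilon}{1-\varepsilon}\}D_n$. So (3) holds with $V_n=F(v_n)$.

In case (b), let $G_n=\nabla g(v_{n+1})-\nabla g(v_n)$. The weak convexity of $f$ and inequality (1) for $g$ yield
$$\Delta F(v_n)\le\langle q_{n+1},\Delta v_n\rangle+\tfrac\varepsilon2\|\Delta v_n\|^2-\tfrac1{2s}\|G_n\|^2.$$
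Here $\Delta v_n=G_n-q_{n+1}-(\lambda-1)q_n$ and $\|\Delta v_n\|\le\frac\lambda{1-\varepsilon}\|q_n\|$. By Young's inequality,
$$\Delta F(v_n)\le A\|q_n\|^2-B\|q_{n+1}\|^2,\qquad A=\frac{\lambda-1}2+\frac{\varepsilon\lambda^2}{2(1-\varepsilon)^2},\quad B=\frac{3-\lambda-s}2.$$
Condition (b) gives $B>A>0$. The sequence $V_n=F(v_n)+B\|q_n\|^2$ satisfies $V_n-V_{n+1}\ge(B-A)\|q_n\|^2$. Since $D_n\le\frac{\lambda^2}{1-\varepsilon}\|q_n\|^2$, inequality (3) follows from (2).

(iii): For $s\le1$, inequalities (2) and (4) give $\Delta E_n\le-\lambda F(v_{n+1})$. Moreover, $h$ is convex, so
$$E_0+F(v_0)=h(x^*)-h(v_0)-\langle\nabla h(x_0),x^*-v_0\rangle\le h(x^*)-h(x_0)-\langle\nabla h(x_0),x^*-x_0\rangle\le\tfrac12\|x_0-x^*\|^2.$$
We conclude by summation, since $(F(v_n))$ is nonincreasing. □

**Remark 3.2.** If $\gamma<2\beta$ and $\lambda<2-\gamma/(2\beta)$, then (a) or (b) holds for all small $\varepsilon$. This covers every constant relaxation allowed in [1].

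## 4. DIVERGENCE OF THE FORWARD-BACKWARD ALGORITHM

In this section, $\lambda\in\,]0,2[\,\setminus\{1\}$ is fixed. The construction has two scales. At the large scale, a curve escapes to infinity while its velocity makes a constant acute angle with a negative subgradient of a convex function. At the scale of one step, a periodic perturbation of a quadratic kernel $h$ makes (FB) deviate by precisely this angle.

### 4.1. An escaping curve

Let $0<b<1$. On $L^2(1,\infty)$, consider the convex Lipschitz function
$$F_b(x)=\int_1^\infty\xi^{-1-b/2}|x(\xi)|\,d\xi,$$
whose only minimizer is $0$. For $t\ge1$, define three elements of $L^2(1,\infty)$, which vanish for $\xi\le t$ and are given for $\xi>t$ by
$$X(t)=t^{1-b}\xi^{-1+b/2}-t\,\xi^{-1-b/2},\qquad P(t)=\xi^{-1-b/2},\qquad N(t)=(1-b)\,t^{-b}\xi^{-1+b/2}.$$

**Lemma 4.1.** *The curve $X$ is of class $C^1$, with $X'=N-P$. Moreover:*

(i) $P(t)\in\partial F_b(X(t))$, $\;F_b(X(t))=\frac b{1+b}t^{-b}$ *and* $\|X(t)\|^2=\frac{2b^2}{1-b^2}t^{1-b}$.

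(ii) $\|X'(t)\|^2=\frac{b^2}{1+b}t^{-1-b}$, $\;N(t)\perp X'(t)$ *and* $\|N(t)\|=\frac{\sqrt{1-b^2}}b\|X'(t)\|$.

(iii) *As $t\to\infty$, the vectors $P(t+\theta)-P(t)$ and $N(t+\theta)-N(t)$ are $o(\|X'(t)\|)$, uniformly for bounded $\theta\ge0$.*

*Proof.* The identity $X(t')-X(t)=\int_t^{t'}(N-P)$ holds at each $\xi$, and $N,P$ are continuous with values in $L^2$. This proves the first assertion. Since $X(t)$ is nonnegative and vanishes for $\xi\le t$, we have $\langle P(t),X(t)\rangle=F_b(X(t))$. As $\langle P(t),\cdot\rangle\le F_b$, the inclusion in (i) follows. The two formulas in (i) are direct integrations, and (ii) follows from
$$\|P(t)\|^2=\frac{t^{-1-b}}{1+b},\qquad\|N(t)\|^2=\langle P(t),N(t)\rangle=(1-b)t^{-1-b}.$$
For (iii), passing from $t$ to $t+\theta$ removes from $P$ and $N$ their parts on $]t,t+\theta]$, which have relative norm $O(t^{-1/2})$. It also multiplies $N$ by $1+O(1/t)$. □

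### 4.2. Periodic patterns

We shall use the following extension theorem of Azagra and Mudarra [2]. The case of finite families is in [16].

**Theorem 4.2** ([2]). *Let $M>0$, and let $(w_i,G_i,\varphi_i)_{i\in I}$ be any family in $\mathscr H\times\mathscr H\times\mathbf R$ such that*
$$\varphi_i\ge\varphi_j+\langle G_j,w_i-w_j\rangle+\tfrac1{2M}\|G_i-G_j\|^2\qquad\text{for all }i,j\in I.$$
*Then there is $H\in\mathscr F(0,M)$ with $H(w_i)=\varphi_i$ and $\nabla H(w_i)=G_i$ for all $i$.*

Let $\mathscr E=\mathbf R^2\times\mathbf C$, regarded as a real Euclidean space. Put
$$\omega=e^{i\pi\lambda},\qquad a=1+\frac{\omega-1}\lambda,\qquad R(t,y,\zeta)=(t,y,\omega\zeta),\qquad\Sigma w=Rw+(1,0,0).$$
For $\alpha\ge0$, consider the following two orbits of the screw motion $\Sigma$:
$$\hat x_n=(n,0,\alpha\omega^n),\qquad\hat z_n=(n+1/\lambda,0,\alpha a\omega^n),\qquad n\in\mathbf Z.$$
They satisfy $\hat x_{n+1}=\hat x_n+\lambda(\hat z_n-\hat x_n)$.

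**Definition 4.3.** Let $0<s<1$. An *$s$-pattern of slope $\tau>0$* is a triple $(\alpha,c,\hat h)$, with $\hat h:\mathscr E\to\mathbf R$, that has the following properties.

(P1) $\hat h\in\mathscr F(\mu_0,L_0)$, where $1-s<\mu_0<c<L_0<1$.

(P2) The points $\hat x_n,\hat z_n$ $(n\in\mathbf Z)$ are pairwise distinct. At each of them, the function $\hat\phi=\hat h-\frac c2\|\cdot\|^2$ satisfies $\hat\phi(\Sigma w)=\hat\phi(w)$ and $\nabla\hat\phi(\Sigma w)=R\nabla\hat\phi(w)$.

(P3) $\nabla\hat h(\hat x_0)-\nabla\hat h(\hat z_0)=\nu\,(-1,\tau,0)$ for some $\nu>0$.

Applying $R^n$, we see that (P3) remains true with the index $0$ replaced by any $n$. From now on, we write
$$\vartheta=\operatorname{dist}(1,\lambda\mathbf Z),\qquad\eta=\frac s{2-s}.$$

**Lemma 4.4.** *There is $c_\lambda>0$ such that, for every $s\in\,]0,1[$, there exist:*

(i) *an $s$-pattern of any prescribed slope $\tau\in\,]0,\eta\vartheta[$, if $\vartheta>0$;*

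(ii) *an $s$-pattern of slope $\tau\ge c_\lambda s^2$;*

(iii) *an $s$-pattern of slope $\tau\ge c_\lambda(1-s)^{-1/2}$, if $s>5/6$.*

*Proof.* (i): Take $\alpha=0$, $c=1-s/2$ and $\ell=c\tau/\vartheta<s/2$. All the points lie on the first axis, and $\|\hat x_i-\hat z_j\|\ge\vartheta/\lambda$. Attach the vector $G=0$ to each $\hat x_n$, and $G=(0,-\ell\vartheta/\lambda,0)$ to each $\hat z_n$.

Consider the triples $(w,\ell w+G,\frac\ell2\|w\|^2)$, with $M=2\ell$. Since the vectors $G$ are orthogonal to the axis, the hypothesis of Theorem 4.2 reduces to $\|G-G'\|\le\ell\|w-w'\|$, which holds. Let $H$ be the resulting function, and set $\hat h=H+\frac{c-\ell}2\|\cdot\|^2\in\mathscr F(c-\ell,c+\ell)$. At the prescribed points we have $\hat\phi=0$ and $\nabla\hat\phi=G$. Properties (P1)–(P3) follow, with $\nu=c/\lambda$.

(ii): Since $\lambda\ne1$ and $\omega\ne1$, we have
$$|a|^2=1+\frac{(1-\lambda)|\omega-1|^2}{\lambda^2}\ne1.$$
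Thus, for $\alpha>0$, the two orbits lie on different cylinders.

Fix a smooth compactly supported function $\psi(y,\zeta)$, invariant under rotations of $\zeta$. We require $\psi=y$ near $\{y=0,|\zeta|=1\}$ and $\psi=0$ near $\{y=0,|\zeta|=|a|\}$. Fix also a smooth, radial, compactly supported function $\chi$ on $\mathbf C$, equal to $1$ near $0$. Define
$$h_\alpha(t,y,\zeta)=\tfrac12\|(t,y,\zeta)\|^2+\alpha\,\chi(\zeta)\Big\langle\frac{a-1}2e^{i\pi\lambda t},\zeta\Big\rangle+\alpha^3\psi\Big(\frac y\alpha,\frac\zeta\alpha\Big).$$
The last two terms are $\Sigma$-invariant, and their Hessians are $O(\alpha)$ uniformly on $\mathscr E$. Hence $h_\alpha\in\mathscr F(1-C\alpha,1+C\alpha)$, where $C$ depends only on $\lambda$.

For small $\alpha$, the three terms of $h_\alpha$ contribute to $\nabla h_\alpha(\hat x_0)-\nabla h_\alpha(\hat z_0)$ the respective vectors
$$\big(-1/\lambda,\,0,\,\alpha(1-a)\big),\qquad\big(O(\alpha^2),\,0,\,\alpha(a-1)\big),\qquad(0,\alpha^2,0).$$
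Their sum has the form required in (P3), with $\tau\ge\lambda\alpha^2/2$, whenever $0<\alpha\le\alpha_0$. We choose this $\alpha_0$ so that, in addition, $C\alpha_0\le1/2$.

Now take $\alpha=\alpha_0s$, $c=1-s/2$ and $\hat h=c\,h_\alpha$. Property (P1) holds because $C\alpha\le s/2<\eta$.

(iii): Let $\mu=1-s<1/6$ and $K=(6\mu)^{-1/2}>1$. Take
$$\alpha=\alpha_0,\qquad c=3\mu,\qquad\hat h(t,y,\zeta)=3\mu\,h_{\alpha_0}(t,Ky,\zeta).$$
Then $\hat h\in\mathscr F(3\mu/2,3/4)$, and $\hat\phi$ is still $\Sigma$-invariant. Since both orbits lie in $\{y=0\}$, the slope is $K$ times that of $h_{\alpha_0}$. □

### 4.3. Placing a pattern along the curve

Let $\mathscr H_0=L^2(1,\infty)\times\mathbf C$. We identify $L^2(1,\infty)$ with the first factor, and we extend $F_b$ to a function that does not depend on the second.

**Proposition 4.5.** *Suppose there is an $s$-pattern of slope $\tau$, and let $b=(1+\tau^2)^{-1/2}$ and $F=\nu F_b$. Then there exist $h\in\mathscr F(1-s,1)$ on $\mathscr H_0$ and sequences $(x_n),(z_n)$ such that*
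$$\nabla h(x_n)-\nabla h(z_n)\in\partial F(z_n),\qquad x_{n+1}=x_n+\lambda(z_n-x_n),\tag{5}$$
*and*
$$\operatorname{dist}(x_n,\operatorname{Argmin}F)\asymp n^{(1-b)/2},\qquad F(x_n)-\min F\asymp F(z_n)-\min F\asymp n^{-b}.\tag{6}$$

*Proof.* *Step 1: the sequences.* Let $\delta_n=\|X'(n)\|$. This sequence decreases, and $\delta_{n+1}/\delta_n\to1$. Define $\Lambda_n:\mathscr E\to\mathscr H_0$ by
$$\Lambda_n(t,y,\zeta)=\big(tX'(n)+\tau^{-1}yN(n),\ \delta_n\zeta\big).$$
By Lemma 4.1, the map $\Lambda_n/\delta_n$ is a linear isometry, and $\Lambda_n(-1,\tau,0)=P(n)$. Moreover, for each fixed $j\ge0$,
$$\|\Lambda_{n+j}-\Lambda_n\|=o(\delta_n),\qquad X(n+j)-X(n)=jX'(n)+o(\delta_n).\tag{7}$$

For $n\ge1$, set $z_n=(X(n),\delta_n\alpha a\omega^n)$. Define $(x_n)$ by $x_1=z_1$ and the recursion in (5). From (7), we obtain
$$z_{n+j}-z_n=\Lambda_n(\hat z_{n+j}-\hat z_n)+o(\delta_n).\tag{8}$$
The vectors $r_n=x_n-z_n$ satisfy $r_{n+1}=(1-\lambda)r_n-\Delta z_n$. The bounded sequence $\hat r_n=\hat x_n-\hat z_n$ satisfies the same relation with $\hat z_n$ in place of $z_n$. Consequently, $e_n=\|r_n-\Lambda_n\hat r_n\|/\delta_n$ obeys
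$$e_{n+1}\le\big(|1-\lambda|+o(1)\big)e_n+o(1).$$
Since $|1-\lambda|<1$, we deduce that
$$r_n=\Lambda_n\hat r_n+o(\delta_n).\tag{9}$$
In particular, $x_n$ and $z_n$ are within $O(\delta_n)$ of $X(n)$. The function $F$ is Lipschitz continuous, its set of minimizers is $\{0\}\times\mathbf C$, and $\delta_n=o(n^{-b})$. Hence Lemma 4.1 (i) gives (6) for large $n$.

*Step 2: the data to be interpolated.* We look for $h=\frac c2\|\cdot\|^2+\phi$, and we prescribe
$$\phi(x_n)=\delta_n^2\hat\phi(\hat x_n),\qquad\nabla\phi(x_n)=\Lambda_n\nabla\hat\phi(\hat x_n),$$
$$\phi(z_n)=\delta_n^2\hat\phi(\hat z_n),\qquad\nabla\phi(z_n)=\Lambda_n\nabla\hat\phi(\hat x_n)+cr_n-\nu P(n).$$
With these values, $\nabla h(x_n)-\nabla h(z_n)=\nu P(n)\in\partial F(z_n)$ holds exactly. By (9) and (P3), the last prescribed vector satisfies
$$\nabla\phi(z_n)=\Lambda_n\nabla\hat\phi(\hat z_n)+o(\delta_n).\tag{10}$$

Let $\bar c=c-(1-s)\in\,]0,s[$. We apply Theorem 4.2, with $M=s$, to the data of $\frac{\bar c}2\|\cdot\|^2+\phi$. For two triples $(w,G,\varphi)$ and $(w',G',\varphi')$ prescribed for $\phi$, the hypothesis reads $Q\ge0$, where
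$$Q=\frac{\bar c}2\|w-w'\|^2+\varphi-\varphi'-\langle G',w-w'\rangle-\frac1{2s}\|\bar c(w-w')+G-G'\|^2.$$
We claim that $Q>0$ for any two different triples with sufficiently large indices. Denote these indices by $n$ and $n+j$, with $j\ge0$. The two triples may be taken in either order.

*Step 3: distant indices.* By (P2) and (10), the vectors $G,G'$ are $O(\delta_n)$ and the numbers $\varphi,\varphi'$ are $O(\delta_n^2)$. Writing $d=\|w-w'\|$, we get
$$Q\ge\frac{\bar c}2\Big(1-\frac{\bar c}s\Big)d^2-C(\delta_nd+\delta_n^2),$$
where $C$ is independent of $n$ and $j$. The derivative of $\|X(t)\|$ is a positive constant times $\|X'(t)\|$. Therefore, if $j\ge K$ and $n\ge K$, then
$$d\ge\|X(n+K)\|-\|X(n)\|-C'\delta_n\ge(c'K-C')\delta_n,$$
where $c',C'>0$ do not depend on $K$. We fix $K$ so large that $Q>0$ for all these pairs.

*Step 4: neighboring indices.* For $0\le j<K$, relations (7)–(10) give $Q=\delta_n^2(\hat Q+o(1))$. Here $\hat Q$ is the same expression, formed with $\hat\phi$ at the two corresponding points $\hat w\ne\hat w'$ of the pattern. By (P2), $\hat Q$ does not depend on $n$.

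The function $\tilde h=\hat h-\frac{1-s}2\|\cdot\|^2$ is strongly convex, and it belongs to $\mathscr F(0,s_0)$ with $s_0=L_0-1+s<s$. Inequality (1) yields
$$\hat Q\ge\Big(\frac1{2s_0}-\frac1{2s}\Big)\|\nabla\tilde h(\hat w)-\nabla\tilde h(\hat w')\|^2>0.$$
There are only finitely many types of such pairs, so the claim holds beyond some index $n_0$.

Theorem 4.2 now provides $H\in\mathscr F(0,s)$. We take $h=H+\frac{1-s}2\|\cdot\|^2$ and renumber the sequences starting from $n_0$. □

### 4.4. The counterexample

**Theorem 4.6.** *Let $\lambda\in\,]0,2[\,\setminus\{1\}$, let $\beta,\gamma,\varepsilon>0$ with $\gamma\varepsilon<1$, and let $0\le\sigma<\min\{\varepsilon,1/\beta\}$. There exist a pair $(f,g)$ on $\mathscr H_0$ satisfying Assumption 1, a point $x_0$, and $b\in\,]0,1[$, such that:*

(i) *The sum $F$ is Lipschitz continuous, and $g-\frac\sigma2\|\cdot\|^2$ is convex.*

(ii) *The sequences generated by (FB) from $x_0$ satisfy (6). In particular, $\|x_n\|\to\infty$.*

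*Proof.* Take $\gamma=1$, and set $L=\min\{\varepsilon,1/\beta\}<1$ and $s'=\frac{L-\sigma}{1-\sigma}\in\,]0,1[$. Lemma 4.4 (ii) and Proposition 4.5 provide $F$ and $h\in\mathscr F(1-s',1)$ satisfying (5) and (6). Multiply both functions by $1-\sigma$. This preserves (5) and (6), and now $h\in\mathscr F(1-L,1-\sigma)$.

Set $g=\frac12\|\cdot\|^2-h\in\mathscr F(\sigma,L)$ and $f=F-g$. Then $f+\frac L2\|\cdot\|^2$ is convex, so Assumption 1 holds. By Lemma 2.1 (ii), relation (5) is (FB). □

**Corollary 4.7.** *Let $\gamma=\beta$, $0<\lambda<1$ and $b_0>0$. There are $\varepsilon<1/\gamma$ and $c>0$ with the following property. For each $n\ge1$, there is a pair $(f,g)$ satisfying Assumption 1 on a Euclidean space of dimension at most $n+2$, with a minimizer $x^*$ and a starting point $x_0\ne x^*$, for which*
$$\min_{j\le n}F(z_j)-\min F\ge c\,\frac{\|x_0-x^*\|^2}{\gamma\,n^{b_0}},\qquad\text{whereas}\qquad F(v_n)-\min F\le\frac{\|x_0-x^*\|^2}{2\gamma(1+\lambda n)}.$$
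*Here (BF) is started from $u_0=y_0$, so that $v_0=z_0$.*

*Proof.* In the preceding proof, take $\sigma=0$ and $s'=\gamma\varepsilon$ close to $1$, and use Lemma 4.4 (iii). This gives an example with $b<b_0$.

Restrict $f$ and $g$ to the span of $x_0,z_0,\dots,z_n$. This subspace contains $x_1,\dots,x_n$ and the minimizer $x^*=0$. Each $z_j$ minimizes $f+\langle\nabla g(x_j),\cdot\rangle+\frac1{2\gamma}\|\cdot-x_j\|^2$ on $\mathscr H_0$, hence also on the subspace. So these iterates are unchanged, and the first inequality follows from (6). The second is Theorem 3.1 (iii). □

## 5. THE WORST-CASE EXPONENT

For $0<s<1$ and $0<\lambda<2$, let $\rho(\lambda,s)$ be the supremum of the numbers $b\le1$ such that (FB) satisfies
$$F(z_n)-\min F=O(n^{-b})$$
on every Hilbert space, for every pair satisfying Assumption 1 with $\gamma/\beta=s$, and for every $x_0\in\operatorname{dom}f$. By Proposition 4.5 and Lemma 2.1, the existence of an $s$-pattern of slope $\tau$ implies
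$$\rho(\lambda,s)\le(1+\tau^2)^{-1/2}.\tag{11}$$
We now prove estimates in the opposite direction.

### 5.1. Convergence rates of the forward-backward algorithm

**Lemma 5.1.** *Let $(V_n)$ and $(E_n)$ be nonnegative sequences, with $d_n=V_n-V_{n+1}\ge0$. Suppose that, for some $\kappa,C\ge0$,*
$$\Delta E_n\le-V_n+2\sqrt{\kappa E_nd_n}+Cd_n.$$
*Then $V_n=O(n^{-b})$ whenever $0<b<1/(1+\kappa)$.*

*Proof.* For $n\ge1$, let $\mathscr L_n=(n+1)^bV_n+bn^{b-1}E_n$ and $t=n+1$. We have $(t+1)^b-t^b\le bt^{b-1}$ and $t^{b-1}-n^{b-1}\le-(1-b)t^{b-2}$. Therefore
$$\Delta\mathscr L_n\le-t^bd_n+2bt^{b-1}\sqrt{\kappa E_nd_n}-b(1-b)t^{b-2}E_n+Cbt^{b-1}d_n\le t^bd_n\Big(-1+\frac{b\kappa}{1-b}+\frac{Cb}t\Big).$$
The last expression is nonpositive for large $n$, so $(\mathscr L_n)$ is bounded. □

In the next two proofs, we assume that $0$ is a minimizer and that $F(0)=0$. We write
$$r_n=x_n-z_n,\qquad p_n=\nabla h(x_n)-\nabla h(z_n)\in\partial F(z_n).$$
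Since $h$ is convex, $\langle p_n,r_n\rangle\ge0$, and so
$$\langle p_n,x_n\rangle\ge\langle p_n,z_n\rangle\ge F(z_n).\tag{12}$$

**Proposition 5.2.** *If $0<\lambda\le1$ and $0<s<1$, then $\rho(\lambda,s)\ge\frac{2\sqrt{1-s}}{2-s}$.*

*Proof.* Let $\mu=1-s$ and $V_n=F(x_n)$. By convexity, $V_n$ is finite and
$$d_n\ge\lambda\big(F(x_n)-F(z_n)\big)\ge\lambda\langle p_n,r_n\rangle\ge\lambda\mu\|r_n\|^2.$$
In particular, $V_n-d_n/\lambda\le F(z_n)\le V_n$. Since $h\in\mathscr F(\mu,1)$, we have $\|p_n\|^2+\mu\|r_n\|^2\le(1+\mu)\langle p_n,r_n\rangle$. Hence
$$\|p_n-\sqrt\mu\,r_n\|^2\le(1-\sqrt\mu)^2d_n/\lambda.$$
For $E_n=\frac{\sqrt\mu}{2\lambda}\|x_n\|^2$, inequality (12) gives
$$\Delta E_n\le-F(z_n)+\|p_n-\sqrt\mu\,r_n\|\,\|x_n\|+\tfrac{\lambda\sqrt\mu}2\|r_n\|^2.$$
Lemma 5.1 applies with $\kappa=\frac{(1-\sqrt\mu)^2}{2\sqrt\mu}$, for which $\frac1{1+\kappa}=\frac{2\sqrt\mu}{1+\mu}$. □

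This argument uses only the angle between $p_n$ and $r_n$, so it does not detect $\lambda$. The next one exploits the fact that $z_n$ lies near a later iterate.

**Proposition 5.3.** *Fix $\lambda\in\,]0,2[$. As $s\to0$, we have $1-\rho(\lambda,s)\le\frac12\eta^2\vartheta^2+O(\eta^3)$. If $\vartheta=0$, then $1-\rho(\lambda,s)=O(\eta^4)$.*

*Proof.* Divide $F$ and $h$ by $1-s/2$, and subtract an affine function from $h$. These operations preserve (5). We may thus assume that $h=\frac12\|\cdot\|^2+\phi$, where $\nabla\phi$ is $\eta$-Lipschitz continuous, $\phi(0)=0$ and $\nabla\phi(0)=0$. Then
$$p_n=r_n+q_n,\qquad q_n=\nabla\phi(x_n)-\nabla\phi(z_n),\qquad\|q_n\|\le\eta\|r_n\|.$$

Let $s\le1/2$. The positive constants $C,C_1,\dots,C_4$ below depend only on $\lambda$. The map $x_n\mapsto z_n$ is $2$-Lipschitz continuous and fixes $0$, so
$$\|x_{n+1}\|\le C\|x_n\|,\qquad\|r_{n+1}\|\le C\|r_n\|.\tag{13}$$
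Choose an integer $m\ge1$ with $|1-m\lambda|=\vartheta$, and set
$$\Omega_n^2=\sum_{j=0}^{m-1}\|\Delta r_{n+j}\|^2.$$

*Step 1: the oscillation of the residuals.* Let $W_n=\frac12\|r_n\|^2+\langle q_n,r_n\rangle$, so that $0\le W_n\le\|r_n\|^2$. Since $\Delta z_n=-\lambda r_n-\Delta r_n$, the monotonicity of $\partial F$ gives
$$0\le\langle\Delta p_n,\Delta z_n\rangle=-\lambda\Delta W_n-\Big(1-\frac\lambda2\Big)\|\Delta r_n\|^2+\langle\lambda q_{n+1}-\Delta q_n,\Delta r_n\rangle.$$
By (13) and Young's inequality,
$$\lambda\Delta W_n\le-\tfrac{2-\lambda}4\|\Delta r_n\|^2+C\eta^2\|r_n\|^2.$$
Hence $\overline W_n=\frac{4\lambda}{2-\lambda}\sum_{j=0}^{m-1}W_{n+j}$ satisfies
$$0\le\overline W_n\le C\|r_n\|^2,\qquad\Delta\overline W_n\le-\Omega_n^2+C_1\eta^2\|r_n\|^2.\tag{14}$$

*Step 2: descent.* The subgradient inequality at $z_{n+1}$ gives
$$\begin{aligned}\Delta F(z_n)&\le\langle r_n+\Delta r_n+q_{n+1},-\lambda r_n-\Delta r_n\rangle\\&\le-(\lambda-C\eta)\|r_n\|^2+C\|r_n\|\Omega_n\\&\le-(\lambda-C_2\eta)\|r_n\|^2+\eta^{-1}\Omega_n^2.\end{aligned}$$
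For $K>0$, to be chosen later, define $V_n=F(z_n)+(K+\eta^{-1})\overline W_n$. By (14),
$$d_n=V_n-V_{n+1}\ge\lambda'\|r_n\|^2+K\Omega_n^2,\qquad\lambda'=\lambda-(C_1+C_2)\eta-C_1K\eta^2.\tag{15}$$

*Step 3: an energy spread over $m$ iterates.* Write
$$p_n=r_n+\nabla\phi(x_n)-\nabla\phi(x_{n+m})+e_n,\qquad e_n=\nabla\phi(x_{n+m})-\nabla\phi(z_n).$$
Since $x_{n+m}-z_n=(1-m\lambda)r_n-\lambda\sum_{j=0}^{m-1}(r_{n+j}-r_n)$, we have
$$\|e_n\|\le\eta\big(\vartheta\|r_n\|+C_3\Omega_n\big).\tag{16}$$
The function $\Psi(x)=\langle\nabla\phi(x),x\rangle-\phi(x)$ satisfies
$$|\Psi(x)|\le\tfrac\eta2\|x\|^2,\qquad\Psi(x')-\Psi(x)\le\langle\nabla\phi(x')-\nabla\phi(x),x\rangle+\tfrac\eta2\|x'-x\|^2.$$
Define
$$E_n=\frac1{2\lambda}\|x_n\|^2+\sum_{j=0}^{m-1}\Psi(x_{n+j}).$$
By (13), $E_n\ge\frac{1-C_4\eta}{2\lambda}\|x_n\|^2$. Using (12) and (13), we obtain
$$\begin{aligned}\Delta E_n&=-\langle r_n,x_n\rangle+\tfrac\lambda2\|r_n\|^2+\Psi(x_{n+m})-\Psi(x_n)\\&\le-\langle p_n-e_n,x_n\rangle+C\|r_n\|^2\\&\le-F(z_n)+\|e_n\|\,\|x_n\|+C\|r_n\|^2.\end{aligned}$$

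*Step 4: conclusion.* Suppose that $\lambda'>0$ and $C_4\eta<1$. By (14) and (15), both $\|r_n\|^2$ and $V_n-F(z_n)$ are bounded by a constant times $d_n$. By (15), (16) and the Cauchy–Schwarz inequality,
$$\|e_n\|^2\le\eta^2\Big(\frac{\vartheta^2}{\lambda'}+\frac{C_3^2}K\Big)d_n.$$
Lemma 5.1 therefore gives $1-\rho(\lambda,s)\le\kappa$, where
$$\kappa=\frac{\lambda\eta^2}{2(1-C_4\eta)}\Big(\frac{\vartheta^2}{\lambda'}+\frac{C_3^2}K\Big).$$
With $K=1/\eta$, we have $\lambda'=\lambda-O(\eta)$ and $\kappa=\frac12\eta^2\vartheta^2+O(\eta^3)$. If $\vartheta=0$, we take instead $K=\lambda/(2C_1\eta^2)$. Then $\lambda'=\lambda/2-O(\eta)$ and $\kappa=O(\eta^4)$. □

### 5.2. Matching bounds

**Theorem 5.4.** *Fix $\lambda\in\,]0,2[$. The following statements hold, with constants depending only on $\lambda$.*

(i) *For every $s\in\,]0,1[$, we have $\rho(\lambda,s)=1$ if and only if $\lambda=1$.*

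(ii) *As $s\to0$, $\;1-\rho(\lambda,s)=\frac18\operatorname{dist}(1,\lambda\mathbf Z)^2s^2+O(s^3)$.*

(iii) *If $\lambda=1/m$ for an integer $m\ge2$, then $1-\rho(\lambda,s)\asymp s^4$ as $s\to0$.*

(iv) *If $\lambda<1$, then $\frac{2\sqrt{1-s}}{2-s}\le\rho(\lambda,s)\le C\sqrt{1-s}$ for every $s\in\,]0,1[$.*

*Proof.* (i): If $\lambda=1$, then $(y_n)$ is a (BF) sequence with $v_n=z_n$, and Theorem 3.1 applies under condition (a). If $\lambda\ne1$, use (11) and Lemma 4.4 (ii).

(ii): If $\vartheta>0$, then (11) and Lemma 4.4 (i) give
$$1-\rho(\lambda,s)\ge1-(1+\eta^2\vartheta^2)^{-1/2}=\tfrac12\eta^2\vartheta^2+O(\eta^4).$$
This inequality is trivial if $\vartheta=0$. We conclude with Proposition 5.3, since $\eta=s/2+O(s^2)$.

(iii): Combine (11), Lemma 4.4 (ii) and the second assertion of Proposition 5.3.

(iv): The lower bound is Proposition 5.2. The upper bound follows from (11) and Lemma 4.4 (iii) if $s>5/6$, and from $\rho\le1$ otherwise. □

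### 5.3. Discussion

*5.3.1. About the assumptions.* The results of [3, 6, 10] mentioned in the introduction require the strong convexity modulus $\sigma$ of $g$ to compensate for the weak convexity modulus $\varepsilon$ of $f$. Theorem 4.6 shows that, for relaxed (FB), the condition $\sigma\ge\varepsilon$ cannot be weakened by any amount, even if one also assumes that the sum is convex and Lipschitz continuous. Shortening the step does not help. By Theorem 3.1, reversing the order of the steps removes the need for this condition.

*5.3.2. Novelty and earlier ideas.* To our knowledge, Theorems 4.6 and 5.4 are new.

Theorem 3.1 is included for comparison. Its part (iii) is the usual analysis of mirror descent under relative smoothness [4, 13], applied to the nonsmooth kernel $k$. For smooth data and $\gamma\le\beta$, under-relaxed (BF) is also an instance of the damped difference-of-convex algorithm studied by Niu [14].

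Prescribing a trajectory and interpolating afterwards is a technique from performance estimation [16]. It has been applied to Bregman kernels in [8] and to rotating orbits in [11]. Lemmas 4.1 and 5.1 and Proposition 5.2 are auxiliary facts about descent with relative errors (see [17] for that topic), and we claim no priority for them. Our contribution is to show that an *exactly computed* relaxation step creates such an error, and to determine how much of it accumulates.

*5.3.3. Summing up.* The table compares the algorithms under Assumption 1, for $0<\lambda<1$ and $s=\gamma/\beta<1$.

| | **BF** | **FB** |
|---|---|---|
| Iterates | always bounded | may tend to infinity in infinite dimension |
| Values | $o(1/n)$ | worst-case exponent $\rho<1$ |
| $s\to0$, $1/\lambda\notin\mathbf N$ | $o(1/n)$ | $1-\rho\sim\frac18\operatorname{dist}(1,\lambda\mathbf Z)^2s^2$ |
| $s\to0$, $1/\lambda\in\mathbf N$ | $o(1/n)$ | $1-\rho\asymp s^4$ |
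| $s\to1$ | $o(1/n)$ | $\rho\asymp\sqrt{1-s}$ |

## 6. FURTHER REMARKS

(i) The unbounded trajectories constructed here are infinite-dimensional, and the dimension in Corollary 4.7 grows with the number of iterations. We do not know whether under-relaxed (FB), with $\gamma<\beta$, can fail to converge in a fixed finite dimension.

(ii) We have not determined $\rho(\lambda,s)$ for intermediate values of $s$, nor the constants in Theorem 5.4 (iii)–(iv). Inequality (11) suggests looking for the largest possible slope of a pattern.

(iii) The patterns use the fact that $\lambda$ is constant. It would be interesting to characterize the sequences $(\lambda_n)$ for which (FB) keeps the rate $O(1/n)$ on all convex sums.
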